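\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\def\wtd{\widetilde}
\def\ol{\overline}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\bbD{\mathbb{D}}
\def\cC{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Relative Weyl Theorem for Damped Systems\\ and Hermitian Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove relative perturbation bounds that contain neither the dimension nor a condition number for Hermitian quadratic eigenvalue problems $Q(\lambda)x=(\lambda^2M+\lambda C+K)x=0$ in which $M$ and $K$ are positive definite and no eigenvalue is positive. Indefinite damping, non-real eigenvalues and Jordan blocks are allowed. If the forms $x^HQ(t)x$, $t\ge0$, change by a relative amount $\eps<1$, then the old and new eigenvalues can be paired within relative distance $c\,\eps^{1/(d+1)}$. Here $c$ is an absolute constant, and $d$ bounds the number of zeros per octave of a definitizing polynomial. For a simple spectrum these zeros mark the non-real eigenvalues and the changes of the sign characteristic. Apart from the value of $c$, the bound is optimal for every $d\ge1$. It extends to Hermitian matrix polynomials with nonsingular extreme coefficients, at the price of a resolvent bound on one ray. We also obtain a $\sin\Theta$ theorem in the energy norm for such quadratic problems, for spectral splittings that take place within one octave, and a dimension-free Weyl theorem with the optimal exponent $1/(2\kappa+1)$ for matrices that are selfadjoint in an inner product with $\kappa$ negative squares.
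\end{abstract}

\section{Introduction}

Let $M$, $C$ and $K$ be Hermitian matrices of order $n$. The quadratic eigenvalue problem (QEP)
\begin{equation}\label{eq:qep}
Q(\lambda)x=(\lambda^2M+\lambda C+K)x=0,\qquad x\ne0,
\end{equation}
describes the free motion of damped structures and electrical networks; see \cite{TM,Ves11}. Its $2n$ eigenvalues often spread over many orders of magnitude. One therefore wants to know how many digits of each eigenvalue are determined by the coefficients.

Questions of this kind are the subject of relative perturbation theory \cite{BD,VS,Li}. Its model result concerns $K-\lambda M$ with positive definite $K$ and $M$. If both quadratic forms change by a relative amount $\eps<1$, then the $j$-th eigenvalue changes at most by the factor $(1+\eps)/(1-\eps)$. This relative form of Weyl's theorem pairs the eigenvalues one to one, and it involves neither $n$ nor a condition number.

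For overdamped and hyperbolic QEPs the eigenvalues are real and obey minimax principles. Perturbation bounds for these classes are given in \cite{Ves09,Ves11,LL,TrM}, and simultaneously diagonalizable systems are studied in \cite{TTL}. Benner, Liang, Miodragovi\'c and Truhar \cite{BLMT}, whose paper is our starting point, removed the assumption of hyperbolicity. Their bounds involve the Jordan structures of both problems and the conditioning of the matrices that bring the two linearizations to canonical form. These factors are unbounded near a Jordan block.

Bounds of Ostrowski--Elsner type \cite{Ost,BEK,SMH,LLLP} need no eigenvectors. However, for a simple spectrum their exponent is the reciprocal of the number of eigenvalues, so they say little about large problems. In indefinite inner product spaces, eigenvalue variation bounds and spectral enclosures are available for non-negative operators \cite{BLP,BPT}. Recently it was shown in \cite{NN} that the dimension in the Kreiss matrix theorem can be replaced by $2\kappa+1$ if the matrix is selfadjoint in an inner product with $\kappa$ negative squares. We know of no global matching bound for non-hyperbolic QEPs that is free of both the dimension and the conditioning.

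This paper supplies such a bound. We measure relative distance by
\[
\chi(\lambda,\mu)=\frac{|\lambda-\mu|}{|\lambda|+|\mu|}.
\]
Suppose that $M$ and $K$ are positive definite, that \eqref{eq:qep} has no positive eigenvalue, and that the Hermitian perturbation $\delta Q(\lambda)=\lambda^2\delta M+\lambda\,\delta C+\delta K$ satisfies
\begin{equation}\label{eq:rel}
|x^H\delta Q(t)x|\le\eps\,x^HQ(t)x\quad\text{for all }t\ge0,\ x\in\mathbb C^n,\qquad \eps<1 .
\end{equation}
If $C$ is positive semidefinite, we call the system \emph{passive}. A passive system has no positive eigenvalue, and \eqref{eq:rel} holds whenever the forms of $M$, $C$ and $K$ each change by a relative amount at most $\eps$. We prove that the eigenvalues of $Q$ and $Q+\delta Q$ can be numbered so that
\begin{equation}\label{eq:intro}
\chi(\lambda_j,\wtd\lambda_j)\le c\,\eps^{1/(d+1)},\qquad j=1,\dots,2n,
\end{equation}
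with an absolute constant $c$. The integer $d$, introduced in Definition~\ref{def:d}, depends on the unperturbed problem only. For a simple spectrum it is at most the largest number of non-real eigenvalues and changes of the sign characteristic in an octave $r\le|\lambda|<2r$. Thus a run of real eigenvalues of one type costs the same however long or dense it is. Every overdamped system has $d\le1$, and the perturbed system need not be overdamped.

Bound \eqref{eq:intro} comes from a finer inequality, which is linear in $\eps$ when certain relative gaps are present. Both the exponent and, for real eigenvalues, the dependence on the gaps are sharp already among passive systems.

Several of our tools are classical. Definitizing polynomials, and the resulting Nevanlinna representation of the resolvent, come from the theory of Kre\u{\i}n and Langer \cite{Lan}. The qualitative stability of spectrum of definite type is treated in \cite{GLR,LMM}. Following an eigenvalue along a homotopy until a polynomial becomes large is the method of \cite{BEK}, and it was transferred to Blaschke products and hyperbolic distance in \cite{SMH}. What we add is a quantitative barrier, Lemma~\ref{lm:barrier}. It stops an eigenvalue from drifting through a dense real spectrum, which an inclusion region cannot do. The barrier is conformally invariant, and this is the source of the relative bounds.

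Section~\ref{sec:def} introduces definitizing polynomials. Section~\ref{sec:disc} proves the central estimate for matrix functions on the unit disc and applies it to indefinite matrix pairs. Section~\ref{sec:qep} contains the relative bounds for eigenvalues and eigenspaces. Section~\ref{sec:ex} treats sharpness and examples, and Section~\ref{sec:concl} concludes. Two technical proofs are given in the appendices.

\medskip
\textbf{Notation.} The Euclidean and spectral norms are written $\|\cdot\|$, and $\succ,\succeq$ refer to the order of Hermitian matrices. For a matrix function $F$ we put $F^\#(z)=F(\ol z)^H$, and $F$ is called Hermitian if $F^\#=F$. On the open unit disc $\bbD$ we use the pseudo-hyperbolic metric $\rho(z,w)=|z-w|/|1-\ol wz|$ and its balls $\Delta(w,r)=\{z:\rho(z,w)\le r\}$. Zeros and eigenvalues are counted with algebraic multiplicity, and poles are finite poles. The letter $c$ denotes an absolute constant, $c\ge1$, whose value may change from one occurrence to the next.

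\section{Definitizing polynomials}\label{sec:def}

Let $P(\lambda)=\sum_{i=0}^m\lambda^iP_i$, $m\ge1$, have Hermitian coefficients of order $n$, with $P_0$ and $P_m$ nonsingular. A real eigenvalue $t$ is of \emph{positive} (\emph{negative}) \emph{type} if $x^HP'(t)x$ is positive (negative) for all nonzero $x\in\ker P(t)$.

\begin{definition}\label{def:d}
A real scalar polynomial $p\ne0$ \emph{definitizes} $P$ if all poles of $pP^{-1}$ are real and simple and, on each of the two open half-axes, the residues are either all positive semidefinite or all negative semidefinite. We write $d(p)$ for the largest number of zeros of $p$ in an octave $\{r\le|\lambda|<2r\}$, $r>0$, and $d(P)$ for the minimum of $d(p)$ over all $p$ that definitize $P$.
\end{definition}

For the QEP we use the linearization $A-\lambda B$ employed in \cite{BLMT},
\begin{equation}\label{eq:lin}
A=\begin{bmatrix}-K&0\\0&M\end{bmatrix},\qquad B=\begin{bmatrix}C&M\\M&0\end{bmatrix}.
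\end{equation}
The Schur complement of the lower right block of $A-\lambda B$ is $-Q(\lambda)$, and
\begin{equation}\label{eq:inv}
(A-\lambda B)^{-1}=\begin{bmatrix}0&0\\0&M^{-1}\end{bmatrix}-\begin{bmatrix}I\\ \lambda I\end{bmatrix}Q(\lambda)^{-1}\begin{bmatrix}I&\lambda I\end{bmatrix}.
\end{equation}
The next two lemmas put classical facts (cf.\ \cite{Lan,GLR}) in the form that we need.

\begin{lemma}\label{lm:pont}
Let $A,B$ be Hermitian and $B$ nonsingular. Let either $H=B$ and $p_0=1$, or $H=A-\mu B$ and $p_0(\lambda)=\lambda-\mu$ with $\mu$ real. Suppose that $H$ is nonsingular with $\kappa$ negative eigenvalues. Then there is a monic polynomial $q$ of degree $\kappa$ such that, for $p=p_0qq^\#$, all poles of $p(\lambda)(A-\lambda B)^{-1}$ are real and simple and have negative semidefinite residues.
\end{lemma}
\begin{proof}
The matrix $T=B^{-1}A$ satisfies $HT=T^HH$. By Pontryagin's theorem \cite[Section~5.12]{GLR}, it has an invariant subspace of codimension $\kappa$ on which $H$ is positive semidefinite. Let $q$ be the characteristic polynomial of the map that $T$ induces on the quotient. The range of $q(T)$ lies in this subspace, so $Bp(T)=q(T)^HHq(T)\succeq0$. The Hermitian rational function $Y(\lambda)=Bp(T)(T-\lambda I)^{-1}$ satisfies
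\[
Y(\lambda)-Y(\lambda)^H=(\lambda-\ol\lambda)(T-\lambda I)^{-H}Bp(T)(T-\lambda I)^{-1}.
\]
It is therefore a Nevanlinna function, so its poles are real and simple with negative semidefinite residues. Finally, $p(\lambda)(A-\lambda B)^{-1}-B^{-1}Y(\lambda)B^{-1}$ is a polynomial.
\end{proof}

\begin{lemma}\label{lm:d}
\begin{enumerate}[(i)]
\item The polynomial $\det P$ definitizes $P$. Hence $d(P)$ is at most the largest number of eigenvalues in an octave.
\item Suppose that all eigenvalues of $P$ are semisimple and that each real one is of positive or negative type. Choose one zero at each distinct non-real eigenvalue. For each pair of neighbouring real eigenvalues $t<t'$ of opposite type on the same half-axis, choose one zero in $[t,t']$. The monic polynomial with these zeros definitizes $P$.
\item Let $M\succ0$ and let $K$ be nonsingular. Suppose that $Q(\mu)$ is nonsingular with $\kappa$ positive eigenvalues for some real $\mu$. Then $d(Q)\le2\kappa+1$, and $d(Q)\le2\kappa$ if $\mu=0$.
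\end{enumerate}
\end{lemma}
\begin{proof}
In (i) the function $pP^{-1}$ has no poles. In (ii) all poles of $P^{-1}$ are simple. Its residue at a real eigenvalue $t$ is $X(X^HP'(t)X)^{-1}X^H$, where the columns of $X$ form a basis of $\ker P(t)$. Multiplication by $p$ removes the non-real poles. Between two remaining poles on a half-axis, $p$ has as many zeros as there are changes of type, which proves (ii). In (iii) the matrix $A-\mu B$ from \eqref{eq:lin} has $\kappa$ negative eigenvalues. Apply Lemma~\ref{lm:pont} and take the upper left block of \eqref{eq:inv}.
\end{proof}

The case $\kappa=0$ of (iii) is the hyperbolic QEP.

If $p$ has the zeros $\zeta_k$, we define the \emph{gap product}
\begin{equation}\label{eq:omega}
\omega_p(\lambda,\delta)=\prod_k\max\{\delta,\chi(\lambda,\zeta_k)\},\qquad\lambda\ne0,\quad0\le\delta\le1 .
\end{equation}
Let $d=d(p)$ and $\tau_k=\min\{|\zeta_k/\lambda|,|\lambda/\zeta_k|\}$, with $\tau_k=0$ if $\zeta_k=0$. Summation over octaves gives
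\begin{equation}\label{eq:tau}
\sum_k\tau_k\le\sum_k\tau_k^{1/2}\le2d\sum_{i\ge0}2^{-i/2}\le7d .
\end{equation}
At most $d$ zeros have $\tau_k>2^{-1/2}$. The others satisfy $\chi(\lambda,\zeta_k)\ge(1-\tau_k)/(1+\tau_k)\ge e^{-3\tau_k}$. Consequently
\begin{equation}\label{eq:omegalow}
\omega_p(\lambda,\delta)\ge e^{-21d}\delta^d\qquad(0<\delta\le1).
\end{equation}

\section{Perturbation bound for a Hermitian matrix function}\label{sec:disc}

In this section $F$ and $E$ are Hermitian analytic $n\times n$ matrix functions on $\bbD$. We make the following assumptions.
\begin{enumerate}[({A}1)]
\item $\|E(z)\|\le\eps$ for all $z\in\bbD$.
\item The function $\det F$ has finitely many zeros, $F^{-1}$ is bounded near the unit circle, and its boundary values satisfy $\|F^{-1}\|\le1$ almost everywhere.
\item There is a finite Blaschke product $b(z)=\pm\prod_k(z-\xi_k)/(1-\ol{\xi_k}z)$, whose list of zeros is invariant under conjugation, such that
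\[
G(z):=b(z)F(z)^{-1}=\sum_i\frac{Z_i}{t_i-z}+R(z),
\]
with distinct $t_i\in(-1,1)$, nonzero $Z_i\succeq0$, and $R$ analytic in $\bbD$.
\end{enumerate}
The assumptions are preserved by the automorphisms $z\mapsto(z+t)/(1+tz)$, $-1<t<1$, because these are increasing on $(-1,1)$. We put
\[
h(z)=\min_i\rho(z,t_i),\qquad D(z)=\sum_k\bigl(1-\rho(z,\xi_k)\bigr),
\]
with $h=1$ if $G$ has no poles. An \emph{eigenvalue path} is a continuous map $z:[0,1]\to\bbD$ such that $F(z(s))+sE(z(s))$ is singular for every $s$.

\subsection{Bounds on the inverse and on eigenvalue paths}

Since the $Z_i$ are all positive semidefinite, they cannot cancel, and the boundary values control their sum. This is why the number of poles will not enter our bounds.

\begin{lemma}\label{lm:inverse}
Under (A2) and (A3) the following statements hold.
\begin{enumerate}[(i)]
\item $\sum_iZ_i\preceq I$, and $\|R(z)\|\le2$ for $|z|\le1/2$.
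\item $\|G(z)\|\le2/h(z)$ whenever $h(z)>0$.
\item Let $f:\bbD\to\mathbb C^n$ be analytic with $\|f\|\le1$, and let $a_i=f(t_i)^HZ_if(t_i)$. Then $\sum_ia_i\le1$ and
\[
\|G(z)f(z)\|\le1+2\Bigl(\sum_i\frac{a_i}{|z-t_i|^2}\Bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $R$ is bounded. We may therefore apply the residue theorem on the unit circle, where $\|G\|\le1$ almost everywhere. Item (i) follows from
\[
\sum_iZ_i=-\frac1{2\pi\ii}\oint G(w)\,dw,\qquad R(z)=\frac1{2\pi\ii}\oint\frac{G(w)}{w-z}\,dw .
\]
Now fix $z$ and put
\[
\psi(w)=\frac{1-|z|^2}{(1-zw)(1-\ol zw)},\qquad k(w)=\frac{1-|z|^2}{(w-z)(1-\ol zw)} .
\]
The function $\psi$ is positive on $(-1,1)$. By the Cauchy--Schwarz inequality, the mean of $|\psi|$ over the circle is at most $1$. Integrating $\psi G$ thus gives $\sum_i\psi(t_i)Z_i\preceq I$. The measure $k(w)\,dw/(2\pi\ii)$ on the circle is the Poisson measure of $z$, so integrating $kG$ gives
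\begin{equation}\label{eq:poisson}
\Bigl\|G(z)-\sum_ik(t_i)Z_i\Bigr\|\le1 .
\end{equation}
Moreover $|k(t_i)|=\psi(t_i)/\rho(z,t_i)$. For unit vectors $x,y$ we obtain
\[
\Bigl|\sum_ik(t_i)y^HZ_ix\Bigr|\le\frac1{h(z)}\Bigl(\sum_i\psi(t_i)y^HZ_iy\Bigr)^{1/2}\Bigl(\sum_i\psi(t_i)x^HZ_ix\Bigr)^{1/2}\le\frac1{h(z)},
\]
which proves (ii).

For (iii), integrating $f^\#Gf$ gives $\sum_ia_i\le1$. As in \eqref{eq:poisson}, the vectors $G(z)f(z)$ and $\sum_ik(t_i)Z_if(t_i)$ differ by at most $1$. By (i) and the Cauchy--Schwarz inequality, the second vector has norm at most $(\sum_i|k(t_i)|^2a_i)^{1/2}$. It remains to note that $|k(t_i)|\le2/|z-t_i|$.
\end{proof}

If $h(z)|b(z)|>2\eps$, then $\|F(z)^{-1}E(z)\|<1$ by (ii). Hence
\begin{equation}\label{eq:incl}
h(z)\,|b(z)|\le2\eps\quad\text{at every point $z$ of an eigenvalue path.}
\end{equation}
When the $t_i$ are closely spaced, this inclusion still allows a path to travel far along the real axis. The next lemma excludes such travel.

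\begin{lemma}\label{lm:barrier}
Assume (A1)--(A3). Let $0<r<1$, and suppose that $|b|\ge\beta>0$ on $\Delta(w,r)$ and $25\eps<\beta r$. Then an eigenvalue path that passes through $w$ is contained in $\Delta(w,r)$.
\end{lemma}
\begin{proof}
Put $\eta=\eps/\beta<r/25$. By \eqref{eq:incl}, some pole $t_i$ satisfies $\rho(w,t_i)\le2\eta$. We move this pole to $0$ by an automorphism as above. Then $|w|\le2\eta$, and the disc $|z|\le r/2$ lies in $\Delta(w,r)$. On this disc $\Phi=E/b$ is analytic, $\|\Phi\|\le\eta$ and $\|R\|\le2$. For $0\le s\le1$ define
\[
\Psi(z,s)=s\Phi(I+sR\Phi)^{-1}=s(I+s\Phi R)^{-1}\Phi .
\]
This function is analytic and Hermitian in $z$, and $\partial_s\Psi=\Phi(I+sR\Phi)^{-2}$. Since $2\eta<2/25$, both $\Psi$ and $\partial_s\Psi$ have norm at most $2\eta$. With Cauchy's estimate we get
\begin{equation}\label{eq:Psi}
\|\partial_s\Psi\|\le2\eta,\qquad\|\partial_z\Psi\|\le8\eta/r\le\tfrac12\qquad\text{for }|z|\le r/4 .
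\end{equation}

Let $\Lambda=\bigoplus_it_iI_n$, and let $V$ be the block column with blocks $Z_i^{1/2}$. Then $\|V\|\le1$ and $G=R+V^H(\Lambda-zI)^{-1}V$. Put
\[
H(z,s)=\Lambda+V\Psi(z,s)V^H .
\]
From $F+sE=F(I+sG\Phi)$ and $\det(I+XY)=\det(I+YX)$ we obtain
\[
\det\bigl(H(z,s)-zI\bigr)\det(I+sR\Phi)=\det(F+sE)\,\det\Bigl(b^{-1}G\prod_i(t_i-z)\Bigr).
\]
All four determinants are analytic for $|z|\le r/2$, so the identity also holds at the poles $t_i$ in this disc. Thus a point $z=z(s)$ of the path with $|z|\le r/4$ is an eigenvalue of $H(z,s)$. The matrix $H(\re z,s)$ is Hermitian, and \eqref{eq:Psi} gives
\[
|\im z|\le\|H(z,s)-H(\re z,s)\|\le\tfrac12|\im z| .
\]
Hence $z$ is real.

For real $x$ with $|x|\le r/4$, let $\mu_j(x,s)$ be the eigenvalues of $H(x,s)$ in increasing order. If $x=\mu_j(x,s)$ and $x'=\mu_j(x',s')$ with the same $j$, then Weyl's inequality and \eqref{eq:Psi} yield $|x-x'|\le\frac12|x-x'|+2\eta|s-s'|$, that is,
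\begin{equation}\label{eq:speed}
|x-x'|\le4\eta|s-s'| .
\end{equation}

Suppose that the path leaves the disc $|z|<r/4$. Then on some interval $S\subset[0,1]$ it stays in the closed disc and joins $w$ to a point of modulus $r/4$. The image $z(S)$ is a real interval of length at least $r/4-2\eta$. Partition $S$ into finitely many Borel sets according to the least $j$ with $z(s)=\mu_j(z(s),s)$. By \eqref{eq:speed}, the path is $4\eta$-Lipschitz on each of them. So $z(S)$ has Lebesgue measure at most $4\eta$. This gives $r/4\le6\eta<6r/25$, a contradiction.
\end{proof}

To use the barrier we need an annulus on which $|b|$ is large. The following minimum modulus estimate of Cartan type provides one. It is proved in Appendix~\ref{app:annulus}.

\begin{lemma}\label{lm:annulus}
Let $z_0\in\bbD$, $0<\delta\le1$ and $D=D(z_0)$. There are numbers $a\in[\delta/8,\delta/4]$ and $r\in[c^{-D-1}\delta,\delta/8]$ such that
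\[
|b(z)|\ge c^{-D}\prod_k\max\{\delta,\rho(z_0,\xi_k)\}\qquad\text{whenever }|\rho(z,z_0)-a|\le r .
\]
\end{lemma}

\subsection{The main result}

\begin{theorem}\label{thm:disc}
Assume (A1)--(A3). For an eigenvalue path put $z_0=z(0)$ and $\delta=\rho(z(0),z(1))$. Then
\begin{equation}\label{eq:disc}
\max\{\delta,h(z_0)\}\prod_k\max\{\delta,\rho(z_0,\xi_k)\}\le c^{D(z_0)+1}\eps .
\end{equation}
\end{theorem}
\begin{proof}
For $\delta=0$ this follows from \eqref{eq:incl}. Let $\delta>0$, take $a$ and $r$ from Lemma~\ref{lm:annulus}, and let $\beta$ be the lower bound for $|b|$ given there. The path contains a point $w$ with $\rho(w,z_0)=a$, and $|b|\ge\beta$ on $\Delta(w,r)$. Since $a+r<\delta$, the point $z(1)$ lies outside $\Delta(w,r)$. Lemma~\ref{lm:barrier} therefore gives $\beta r\le25\eps$, which proves \eqref{eq:disc} if $h(z_0)\le\delta$. If $h(z_0)>\delta$, then $h(w)\ge h(z_0)-a\ge\frac34h(z_0)$, and \eqref{eq:incl} at $w$ gives $\frac34h(z_0)\beta\le2\eps$.
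\end{proof}

A first consequence is an absolute bound for indefinite matrix pairs. Up to the constant, it is Weyl's theorem for $\kappa=0$ and the matching bound of \cite{BEK} for $n=2\kappa+1$.

\begin{theorem}\label{thm:pont}
Let $J=J^H=J^{-1}$ have $\kappa$ negative eigenvalues, and let $A,\wtd A$ be Hermitian and not both zero. The eigenvalues of $A-\lambda J$ and $\wtd A-\lambda J$ can be numbered so that
\[
|\wtd\lambda_j-\lambda_j|\le c\,\bigl(\|A\|+\|\wtd A\|\bigr)^{1-\frac1{2\kappa+1}}\|\wtd A-A\|^{\frac1{2\kappa+1}},\qquad j=1,\dots,n .
\]
The exponent $1/(2\kappa+1)$ cannot be increased.
\end{theorem}
\begin{proof}
Put $\nu=\|A\|+\|\wtd A\|$, $F(z)=A/\nu-2zJ$, $E=(\wtd A-A)/\nu$ and $\eps=\|E\|$. Then (A1) and (A2) hold. Take $p$ of degree $2\kappa$ from Lemma~\ref{lm:pont} with $H=B=J$, and let $b$ have the zeros of $p(2\nu z)$ that lie in $\bbD$. The quotient $b(z)/p(2\nu z)$ is analytic and zero-free in $\bbD$ and real on $(-1,1)$. So (A3) holds for one choice of the sign of $b$.

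The zeros of $\det(F+sE)$ lie in $|z|\le1/2$ and can be numbered continuously in $s$ \cite[Section~II.5]{Kato}. Since $b$ has at most $2\kappa$ zeros, Theorem~\ref{thm:disc} gives $\delta^{2\kappa+1}\le c^{2\kappa+1}\eps$ for each path. The bound follows from $|\wtd\lambda_j-\lambda_j|\le4\nu\delta$.

For the last claim let $n=2\kappa+1$, let $J$ be the reversal matrix, and let $JA$ be the lower shift. Then $A$ is Hermitian and all $\lambda_j$ vanish. For $\wtd A=A+\eta e_ne_n^T$ we have $\wtd\lambda_j^{\,n}=\eta$.
\end{proof}

\section{Relative perturbation bounds for a Hermitian QEP}\label{sec:qep}

\subsection{Bounds for the eigenvalues}

The degree plays no role in the eigenvalue bound, so we state it for $P$ as in Section~\ref{sec:def}. Let $\delta P$ be a Hermitian matrix polynomial of degree at most $m$. We measure it by a \emph{weight}, that is, a Hermitian matrix polynomial $W$ of degree $m$ with positive definite leading coefficient and $W(t)\succ0$ for $t\ge0$. We assume that, for some $\theta\in[0,\pi]$ and all $t\ge0$, the matrix $P(te^{\ii\theta})$ is nonsingular and
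\begin{equation}\label{eq:ray}
\|W(t)^{1/2}P(te^{\ii\theta})^{-1}W(t)^{1/2}\|\le\Gamma,\qquad
\|W(t)^{-1/2}\delta P(te^{\ii\theta})W(t)^{-1/2}\|\le\eps .
\end{equation}

\begin{theorem}\label{thm:poly}
Assume \eqref{eq:ray} with $\Gamma\eps<1$. The $mn$ eigenvalues $\lambda_j$ of $P$ and $\wtd\lambda_j$ of $P+\delta P$ can be numbered so that the distances $\delta_j=\chi(\lambda_j,\wtd\lambda_j)$ satisfy
\begin{equation}\label{eq:main}
\max\{\delta_j,h_j\}\;\omega_p(\lambda_j,\delta_j)\le c^{d(p)+1}\,\Gamma\eps
\end{equation}
for all $j$ and all $p$ that definitize $P$. Here $h_j$ is the least $\chi$-distance from $\lambda_j$ to a pole of $pP^{-1}$, and $h_j=1$ if there is no pole. In particular,
\begin{equation}\label{eq:holder}
\delta_j\le c\,(\Gamma\eps)^{1/(d(P)+1)} .
\end{equation}
\end{theorem}
\begin{proof}
\emph{The paths.} Taking adjoints shows that \eqref{eq:ray} also holds with $-\theta$ in place of $\theta$. For $0\le s\le1$, the polynomial $P+s\,\delta P$ is thus nonsingular on both closed rays. Letting $t\to\infty$ shows that its leading coefficient is nonsingular. Its $mn$ eigenvalues can therefore be numbered continuously in $s$, and this defines the pairing. The $j$-th path stays in one component $\Omega$ of the complement of the two rays. Replacing $\lambda$ by $-\lambda$ if necessary, we have
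\[
\Omega=\{\lambda\ne0:|\arg(-\lambda)|<\alpha\},\qquad0<\alpha\le\pi .
\]
The map
\[
\varphi(\lambda)=\frac{(-\lambda)^{\pi/(2\alpha)}-1}{(-\lambda)^{\pi/(2\alpha)}+1}
\]
sends $\Omega$ conformally onto $\bbD$ and commutes with conjugation. We use it to identify functions on $\Omega$ with functions on $\bbD$. For $\alpha=\pi$ the two edges of the slit are regarded as distinct.

\emph{Removing the weight.} We use the Wiener--Masani factorization theorem \cite{WM} in the following form. If $W_0$ is a measurable positive definite matrix function on the unit circle with $W_0$ and $W_0^{-1}$ bounded, then $W_0=S_0^HS_0$ almost everywhere, where $S_0$ and $S_0^{-1}$ are bounded and analytic in $\bbD$.

Let $u(\lambda)=(1+\sqrt{-\lambda})^m$. Since $|u|^2$ is comparable to $(1+|\lambda|)^m$, the theorem applies to $W_0=W(|\lambda|)/|u(\lambda)|^2$. Then $S=uS_0$ satisfies $S^HS=W(|\lambda|)$ almost everywhere on $\partial\Omega$. Put
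\begin{equation}\label{eq:FE}
F=\Gamma(S^\#)^{-1}PS^{-1},\qquad E=\Gamma(S^\#)^{-1}\delta P\,S^{-1}.
\end{equation}
Both functions are Hermitian and analytic, $E$ is bounded, and $F^{-1}$ is bounded near the boundary. On the boundary $SW^{-1/2}$ and $W^{-1/2}S^\#$ are unitary. By \eqref{eq:ray} and the maximum principle, (A2) holds, and so does (A1) with $\Gamma\eps$ in place of $\eps$.

Let $p$ definitize $P$, put $d=d(p)$, and let $b$ have the zeros $\varphi(\zeta_k)$ for $\zeta_k\in\Omega$. The function $b/p$ is analytic and zero-free in $\Omega$. Both $b/p$ and $\varphi'$ are real and of constant sign on the negative half-axis. Now
\[
bF^{-1}=\Gamma^{-1}(b/p)\,S\,(pP^{-1})\,S^\# .
\]
The poles of this function are the negative poles of $pP^{-1}$. Its residues arise from those of $pP^{-1}$ by congruences and by real factors of one sign. Hence (A3) holds for one choice of the sign of $b$.

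\emph{Comparing the distances.} Write $\varrho(\lambda,\zeta)=\rho(\varphi(\lambda),\varphi(\zeta))$, $x=\sqrt{-\lambda}$ and $y=\sqrt{-\zeta}$. The Schwarz--Pick lemma for the inclusion $\Omega\subset\mathbb C\setminus[0,\infty)$ gives
\[
\varrho(\lambda,\zeta)\ge\frac{|x-y|}{|x+\ol y|}\ge\frac{|x-y|}{|x|+|y|}.
\]
In particular $1-\varrho(\lambda,\zeta_k)\le2\tau_k^{1/2}$. Together with \eqref{eq:tau} and $\chi(\lambda,\zeta)=|x-y|\,|x+y|/(|x|^2+|y|^2)$, this yields
\begin{equation}\label{eq:compare}
\chi(\lambda,\zeta)\le2\varrho(\lambda,\zeta),\qquad D(\varphi(\lambda))\le14d .
\end{equation}
It follows that, for $\lambda\in\Omega$ and $0\le\delta'\le\min\{1,100\delta\}$,
\begin{equation}\label{eq:products}
\omega_p(\lambda,\delta')\le c^{d}\prod_{\zeta_k\in\Omega}\max\{\delta,\varrho(\lambda,\zeta_k)\}.
\end{equation}
Indeed, at most $56d$ zeros have $\varrho(\lambda,\zeta_k)<3/4$. For each of them, the factor on the left is at most $100$ times the factor on the right. The other factors on the right have product at least $\exp(-\frac43\cdot14d)$, and all factors on the left are at most $1$.

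Theorem~\ref{thm:disc}, \eqref{eq:compare} and \eqref{eq:products} now give \eqref{eq:main}. Bound \eqref{eq:holder} follows from \eqref{eq:main} and \eqref{eq:omegalow}.
\end{proof}

For the systems described in the introduction, $Q$ can serve as its own weight and $\Gamma$ disappears.

\begin{theorem}\label{thm:qep}
Let $M,K\succ0$ and let $C$ be Hermitian. Suppose that $Q$ has no positive eigenvalue and that $\delta Q$ satisfies \eqref{eq:rel}. Then \eqref{eq:main} and \eqref{eq:holder} hold for $Q$ and $Q+\delta Q$ with $\Gamma=1$. In particular, if $Q(\mu)$ is nonsingular with $\kappa$ positive eigenvalues for some real $\mu$, then
\[
\chi(\lambda_j,\wtd\lambda_j)\le c\,\eps^{1/(2\kappa+2)},\qquad j=1,\dots,2n .
\]
\end{theorem}
\begin{proof}
By continuity $Q(t)\succ0$ for $t\ge0$. Take $W=Q$ and $\theta=0$ in Theorem~\ref{thm:poly}, and use Lemma~\ref{lm:d}(iii) for the last claim.
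\end{proof}

\begin{remark}\label{rk:linear}
Inequality \eqref{eq:main} contains linear bounds. If $p(\lambda_j)\ne0$, then
\begin{equation}\label{eq:linear}
\delta_j\le\frac{c^{d(p)+1}\,\Gamma\eps}{\prod_k\chi(\lambda_j,\zeta_k)} .
\end{equation}
With $p$ from Lemma~\ref{lm:d}(ii), only the gaps to non-real eigenvalues and to changes of type occur. If $\lambda_j$ is non-real and a simple zero of $p$, then \eqref{eq:linear} holds with the vanishing factor replaced by $h_j$. These bounds are valid for all $\eps<1/\Gamma$.
\end{remark}

\begin{remark}\label{rk:general}
Theorem~\ref{thm:poly} covers the whole class considered in \cite{BLMT}, where $M$ and $K$ are only nonsingular. Let $|X|=(X^2)^{1/2}$ and take $W(t)=t^2|M|+t|C|+|K|$. If $|x^H\delta Xx|\le\eps\,x^H|X|x$ for $X=M,C,K$ and all $x$, then the second inequality in \eqref{eq:ray} holds on every ray, by the Cauchy--Schwarz inequality. The first holds with a finite $\Gamma$ on every ray that contains no eigenvalue. Example~\ref{ex:gamma} shows that $\Gamma$ cannot be omitted in this generality.
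\end{remark}

\subsection{Bound for the eigenspaces}

We keep the assumptions of Theorem~\ref{thm:qep}. The space $\mathbb C^{2n}$ carries the energy norm $\|y\|_N=\|N^{1/2}y\|$, where $N=\diag(K,M)$, and angles refer to the corresponding inner product. Choose $\gamma\ge1$ such that
\begin{equation}\label{eq:gamma}
t^2M+K\preceq\gamma\,Q(t)\qquad(t\ge0).
\end{equation}
For a passive system we can take $\gamma=1$.

Split the spectrum of $Q$ into nonempty sets $\sigma_1,\sigma_2$ with the following properties.
\begin{enumerate}[({B}1)]
\item $\chi(\lambda,\mu)\ge g>0$ for all $\lambda\in\sigma_1$ and $\mu\in\sigma_2$.
\item For some $r>0$, the eigenvalues with $|\lambda|<r$ all belong to one of the two sets, and the eigenvalues with $|\lambda|>2r$ all belong to one of the two sets.
\end{enumerate}
For example, $\sigma_1$ may consist of all eigenvalues below a given modulus, or of any eigenvalues from one octave. Inside that octave the two sets may interlace. Let $p$ definitize $Q$, and put
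\[
d=d(p),\qquad\beta=\min_{r/2\le|\lambda|\le3r}\omega_p(\lambda,g).
\]
By \eqref{eq:omegalow} we have $(g/c)^d\le\beta\le1$.

In the next lemma $F$ is the function \eqref{eq:FE} for $P=W=Q$, $\Gamma=1$ and $\Omega=\mathbb C\setminus[0,\infty)$. The proof is in Appendix~\ref{app:contour}.

\begin{lemma}\label{lm:contour}
Let $r=1$ and $\sigma_1\subset\{|\lambda|\le2\}$. There is a finite union of squares that contains $\sigma_1$ in its interior, is disjoint from $\sigma_2$, and has a boundary $\cC$ with the following properties. It lies in $1/2\le|\lambda|\le3$, has length at most $c(d+1)$, and meets the real axis in finitely many points. Moreover,
\[
\|F^{-1}\|\le\frac{c^{d+1}}{g\beta}\ \text{ on }\cC\cap\Omega,\qquad
\int_{\cC}\|F^{-1}f\|^2\,|d\lambda|\le\frac{c^{d+1}}{g\beta^2}
\]
for every analytic $f:\Omega\to\mathbb C^n$ with $\|f\|\le1$. Both bounds also hold for the mirror image of $\cC$ in the real axis.
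\end{lemma}

\begin{theorem}\label{thm:sin}
There is an absolute constant $c_0$ with the following property. Assume the hypotheses of Theorem~\ref{thm:qep}, \eqref{eq:gamma}, (B1), (B2) and $c_0^{d+1}\eps\le g\beta$. Then the perturbed eigenvalues paired with $\sigma_1$ and with $\sigma_2$ form disjoint sets $\wtd\sigma_1$ and $\wtd\sigma_2$. Let $\Pi$ and $\wtd\Pi$ be the spectral projections of the linearizations $B^{-1}A$ and $\wtd B^{-1}\wtd A$ for $\sigma_1$ and $\wtd\sigma_1$, and let $\Theta$ be the diagonal matrix of canonical angles between their ranges. Then
\begin{equation}\label{eq:sin}
\|\sin\Theta\|\le\|\wtd\Pi-\Pi\|_N\le\frac{c_0^{d+1}\gamma\,\eps}{g\beta^2}\le\frac{c^{d+1}\gamma\,\eps}{g^{2d+1}} .
\end{equation}
\end{theorem}
\begin{proof}
Rescaling $\lambda$ gives $r=1$. Interchanging $\sigma_1$ and $\sigma_2$ only changes the sign of $\wtd\Pi-\Pi$, so we may use Lemma~\ref{lm:contour}. If $c_0$ is large, then $\eps\|F^{-1}\|\le1/2$ on $\cC\cap\Omega$. No eigenvalue path meets $\cC$, which proves the first claim and shows that $\Pi$ and $\wtd\Pi$ have the same rank. On $\cC\cap\Omega$ we also have
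\begin{equation}\label{eq:res}
(F+E)^{-1}-F^{-1}=-F^{-1}E'F^{-1},\qquad E'=E(I+F^{-1}E)^{-1},\quad\|E'\|\le2\eps .
\end{equation}

We insert $\lambda B=A-(A-\lambda B)$ and \eqref{eq:inv} into $\Pi=-\frac1{2\pi\ii}\oint_\cC(A-\lambda B)^{-1}B\,d\lambda$. This gives $\Pi=YA+\Pi_0$, where
\[
Y=\frac1{2\pi\ii}\oint_\cC\begin{bmatrix}I\\ \lambda I\end{bmatrix}Q(\lambda)^{-1}\begin{bmatrix}I&\lambda I\end{bmatrix}\frac{d\lambda}\lambda,\qquad
\Pi_0=\frac1{2\pi\ii}\oint_\cC\begin{bmatrix}I&0\\0&0\end{bmatrix}\frac{d\lambda}\lambda .
\]
Likewise $\wtd\Pi=\wtd Y\wtd A+\Pi_0$, so that
\begin{equation}\label{eq:diff}
\wtd\Pi-\Pi=(\wtd Y-Y)\wtd A+Y(\wtd A-A).
\end{equation}
Taking $t=0$ and $t\to\infty$ in \eqref{eq:rel} shows that $\|N^{-1/2}(\wtd A-A)N^{-1/2}\|\le\eps$, and hence $\|N^{-1/2}\wtd AN^{-1/2}\|\le2$.

The function $U=N^{1/2}\left[\begin{smallmatrix}I\\ \lambda I\end{smallmatrix}\right]S^{-1}$ is bounded and analytic in $\Omega$. By \eqref{eq:gamma} and the maximum principle, $\|U\|^2\le\gamma$. We have
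\[
N^{1/2}YN^{1/2}=\frac1{2\pi\ii}\oint_\cC UF^{-1}U^\#\,\frac{d\lambda}\lambda ,
\]
and the same formula holds for $\wtd Y$ with $F+E$ in place of $F$. Lemma~\ref{lm:contour} gives $\|N^{1/2}YN^{1/2}\|\le c^{d+1}\gamma/(g\beta)$. For unit vectors $x,y$, we get from \eqref{eq:res}
\[
|y^HN^{1/2}(\wtd Y-Y)N^{1/2}x|\le\frac{2\eps}\pi\int_\cC\|(F^{-1}U^\#)(\ol\lambda)\,y\|\,\|(F^{-1}U^\#)(\lambda)\,x\|\,|d\lambda|\le\frac{c^{d+1}\gamma\eps}{g\beta^2}.
\]
The last step uses the Cauchy--Schwarz inequality and Lemma~\ref{lm:contour} with $f=\gamma^{-1/2}U^\#x$ and $f=\gamma^{-1/2}U^\#y$. Inserting these estimates in \eqref{eq:diff} proves the middle inequality of \eqref{eq:sin}. The first inequality holds because $v-\Pi v=(\wtd\Pi-\Pi)v$ for $v$ in the range of $\wtd\Pi$. The last follows from $\beta\ge(g/c)^d$.
\end{proof}

When $d$ is bounded and $\beta$ is bounded below, \eqref{eq:sin} has the form $\eps/g$ known from Davis and Kahan \cite{DK} and, for relative gaps, from Li \cite{Li}.

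\section{Sharpness and examples}\label{sec:ex}

The extremal examples are systems with a single damper, whose inverse spectral problem was studied by Veseli\'c \cite{Ves88}. Let $q$ be a real monic polynomial of degree $2n$ with all zeros in the open left half-plane, and let $q_e$ and $q_o$ be its even and odd parts. By the Hermite--Biehler theorem in its partial fraction form (see \cite[Chapter~XV]{Gan}), there are $k_i>0$ and real $v_i$ such that
\[
q_e(\lambda)=\prod_{i=1}^n(\lambda^2+k_i),\qquad\frac{q_o(\lambda)}{q_e(\lambda)}=\sum_{i=1}^n\frac{v_i^2\lambda}{\lambda^2+k_i}.
\]
Thus the passive system $Q_q(\lambda)=\lambda^2I+\lambda vv^T+\diag(k_i)$ has determinant $q$. If its damping is multiplied by $1+\eps$, the determinant becomes $q+\eps q_o$. The perturbed eigenvalues are then the solutions of
\begin{equation}\label{eq:one}
(2+\eps)\,q(\lambda)=\eps\,q(-\lambda).
\end{equation}

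\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
\item For every $d\ge1$ there is a passive system with $d(Q)\le d$ and the eigenvalue $-1$ that has the following property. For every $0<\eps<1$, all eigenvalues $\wtd\lambda$ of the system with damping $(1+\eps)C$ satisfy
\[
\chi(-1,\wtd\lambda)\ge\tfrac13\,\eps^{1/(d+1)} .
\]
\item Let $Q_0$ be a Hermitian QEP with $M,K\succ0$ whose eigenvalues are simple and lie in the open left half-plane. Let $\lambda_1$ be a real eigenvalue. Then there are a passive system $Q$ with the same eigenvalues and types, a polynomial $p$ that definitizes $Q_0$ and $Q$ and has $p(\lambda_1)\ne0$, and a matrix $C_1$ with $0\preceq C_1\preceq C$, where $C$ is the damping of $Q$, such that the eigenvalue $\lambda_1(\eps)$ of $Q(\lambda)+\eps\lambda C_1$ satisfies
\[
\Bigl|\frac{\lambda_1'(0)}{\lambda_1}\Bigr|\ge\frac{e^{-7d(p)}}{\prod_k\chi(\lambda_1,\zeta_k)} .
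\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $q=(\lambda+1)^{d+1}$ for odd $d$ and $q=(\lambda+1)^{d+1}(\lambda+4)$ for even $d$. Take $Q=Q_q$ and $p=q/(\lambda+1)$, so that $d(p)=d$. The only possible pole of $pQ^{-1}$ is a simple one at $-1$. Its residue is the adjugate of the singular Hermitian matrix $Q(-1)$. This has rank at most one and is therefore semidefinite. So $p$ definitizes $Q$.

The perturbed system is passive, so $\re\wtd\lambda\le0$. Hence $|\wtd\lambda+4|\le|\wtd\lambda-4|$ and $|\wtd\lambda|+1\le\sqrt2\,|\wtd\lambda-1|$. By \eqref{eq:one},
\[
\bigl(\sqrt2\,\chi(-1,\wtd\lambda)\bigr)^{d+1}\ge\Bigl|\frac{\wtd\lambda+1}{\wtd\lambda-1}\Bigr|^{d+1}\ge\Bigl|\frac{q(\wtd\lambda)}{q(-\wtd\lambda)}\Bigr|\ge\frac\eps3 .
\]
Since $\sqrt2\cdot3^{1/(d+1)}\le3$, the claim follows.

(ii) Let $t$ decrease from $0$ to $-\infty$, and let $\nu_0(t)$ be the number of negative eigenvalues of the matrix $Q_0(t)$. It starts and ends at $0$. It rises by one at each eigenvalue of positive type and falls by one at each eigenvalue of negative type. Group the real eigenvalues into maximal runs of equal type. Select $\lambda_1$, and from each of the other runs select the member nearest to $\lambda_1$. The selected eigenvalues alternate in type, beginning with positive and ending with negative type.

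Let $q$ be the monic polynomial whose zeros are the selected and the non-real eigenvalues. The number $\nu_1(t)$ of negative eigenvalues of $Q_q(t)$ is $0$ or $1$, because the damping has rank one. So the real eigenvalues of $Q_q$ also alternate in type, beginning with positive type, and their types agree with those for $Q_0$.

If $t$ is not an eigenvalue and $\nu_1(t)=1$, then the eigenvalue of $Q_0$ passed last is of positive type, or the next one is of negative type. In either case $\nu_0(t)\ge1$. Hence $\nu_0-\nu_1\ge0$, and the unselected real eigenvalues can be grouped in pairs $a>a'$ with $a$ of positive and $a'$ of negative type. Let $Q$ be the direct sum of $Q_q$ and the scalar passive systems $(\lambda-a)(\lambda-a')$. It has the required eigenvalues and types.

By Lemma~\ref{lm:d}(ii), $p=q/(\lambda-\lambda_1)$ definitizes $Q_0$ and $Q$. Take $C_1=vv^T\oplus0$. Differentiating \eqref{eq:one} gives
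\[
\Bigl|\frac{\lambda_1'(0)}{\lambda_1}\Bigr|=\Bigl|\frac{p(-\lambda_1)}{p(\lambda_1)}\Bigr|=\prod_k\frac{|\lambda_1+\zeta_k|}{|\lambda_1-\zeta_k|}.
\]
Finally, $|\lambda_1+\zeta_k|\ge\max\{|\lambda_1|,|\zeta_k|\}=(|\lambda_1|+|\zeta_k|)/(1+\tau_k)$, and \eqref{eq:tau} completes the proof.
\end{proof}

By (i) and Theorem~\ref{thm:qep}, the worst relative matching distance under \eqref{eq:rel}, over all passive systems with $d(Q)\le d$, lies between two absolute multiples of $\eps^{1/(d+1)}$. By (ii) and \eqref{eq:linear}, a simple stable spectrum and its types determine the worst relative condition number of a real eigenvalue up to a factor $c^{d(p)+1}$.

\begin{example}\label{ex:gamma}
Let $M=-K=\diag(a,1/a)$ with $a>0$, $C=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\delta C=\diag(0,\eps)$. This perturbation has relative size $\eps$ in the sense of Remark~\ref{rk:general}, and $d(Q)=0$ by Lemma~\ref{lm:d}(iii). The perturbed determinant is
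\[
(\lambda^2-1)^2-\lambda^2+a\eps\lambda(\lambda^2-1).
\]
The unperturbed eigenvalues do not depend on $a$, while the perturbed ones have the sum $-a\eps$. For fixed $\eps>0$, the relative matching distance thus tends to $1$ as $a\to\infty$. So \eqref{eq:holder} fails without $\Gamma$, even for hyperbolic problems.
\end{example}

\begin{example}
The system $M=\diag(1,2)$, $K=2I$, $C=4I$ is used in \cite{BLMT} to illustrate a Jordan block. Its eigenvalues are $-2\pm\sqrt2$ and the defective eigenvalue $-1$. All residues of
\[
(\lambda+1)Q(\lambda)^{-1}=\diag\Bigl(\frac{\lambda+1}{\lambda^2+4\lambda+2},\ \frac1{2(\lambda+1)}\Bigr)
\]
are positive semidefinite, so $p=\lambda+1$ definitizes $Q$. Inequality \eqref{eq:main} gives $\delta_j\le c\eps$ for the simple eigenvalues and $\delta_j\le c\sqrt\eps$ for the double one. Theorem~\ref{thm:sin} with $\sigma_1=\{-1\}$, $r=1$ and $g=1/4$ gives $\|\sin\Theta\|\le c\eps$ for small $\eps$. The subspace bound of \cite{BLMT} contains the condition number of the perturbed eigenvector matrix. That number tends to infinity as $\eps\to0$ along perturbations that split the block.
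\end{example}

\begin{example}
A lightly damped system can have many non-real eigenvalues per octave, and then $d(Q)$ is large. If $M,C,K\succ0$ and only the damping is perturbed, Theorem~\ref{thm:disc} can be applied directly on the left half-plane. Take
\[
F=\lambda^{-1}C^{-1/2}Q(\lambda)C^{-1/2},\qquad E=C^{-1/2}\delta C\,C^{-1/2},\qquad\|E\|\le\eps<1 .
\]
On the imaginary axis the Hermitian part of $F$ is $I$, which gives (A2). Assumption (A3) follows as before, and the paths stay in the open half-plane because $C+s\,\delta C\succ0$. So \eqref{eq:disc} holds with $\rho(\lambda,\zeta)=|\lambda-\zeta|/|\lambda+\ol\zeta|$ and
\[
D\le\sum_{\re\zeta_k<0}\frac{4\re\lambda_j\,\re\zeta_k}{|\lambda_j+\ol{\zeta_k}|^2}.
\]
A lightly damped mode now counts only to the extent that its resonance overlaps that of $\lambda_j$.
\end{example}

\section{Conclusions}\label{sec:concl}

For Hermitian QEPs with positive definite mass and stiffness and no positive eigenvalue, the relative sensitivity of the eigenvalues is bounded by spectral data of the unperturbed problem alone. The uniform exponent is $1/(d+1)$, and it is attained by systems with one damper. The same method bounds the rotation of eigenspaces under (B1) and (B2), extends Weyl's theorem to inner products with $\kappa$ negative squares, and treats Hermitian matrix polynomials with nonsingular extreme coefficients, given a resolvent bound on one ray. We have not optimized the absolute constants, and we do not claim that the power of the gap in \eqref{eq:sin} is best possible.

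\appendix
\section{Proof of Lemma~\ref{lm:annulus}}\label{app:annulus}

Put $\rho_k=\rho(z_0,\xi_k)$. Call $k$ \emph{near} if $\rho_k<3/4$ and \emph{far} otherwise. The number $\ell$ of near indices is at most $4D$. For near $k$ consider
\[
X_k(a)=\Bigl(\frac{\max\{\delta,\rho_k\}}{|a-\rho_k|}\Bigr)^{1/2},\qquad\delta/8\le a\le\delta/4 .
\]
If $\rho_k\ge\delta$, then $X_k^2\le4/3$. Otherwise the mean of $X_k$ over the interval is at most
\[
\frac8\delta\int_{-\delta/16}^{\delta/16}\Bigl(\frac\delta{|x|}\Bigr)^{1/2}dx=8 .
\]
Hence there is an $a$ with $\sum_kX_k(a)\le8\ell$. For this $a$ every near $k$ satisfies $|a-\rho_k|\ge\delta/(64\ell^2)$, and the inequality of arithmetic and geometric means gives $\prod_kX_k(a)^2\le64^\ell$.

Put $r=\delta/(128(\ell+1)^2)$, which lies in the required range, and let $|\rho(z,z_0)-a|\le r$. For near $k$ the triangle inequality gives $\rho(z,\xi_k)\ge|a-\rho_k|-r\ge|a-\rho_k|/2$. Therefore
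\[
\prod_{k\text{ near}}\rho(z,\xi_k)\ge128^{-\ell}\prod_{k\text{ near}}\max\{\delta,\rho_k\}.
\]
For far $k$, the function $-\log\rho(\cdot,\xi_k)$ is positive and harmonic in the interior of $\Delta(z_0,3/4)$, and $\rho(z,z_0)\le3/8$. After moving $z_0$ to $0$, Harnack's inequality gives
\[
-\log\rho(z,\xi_k)\le-3\log\rho_k\le4(1-\rho_k).
\]
So the far factors have product at least $e^{-4D}$. Since $|b(z)|=\prod_k\rho(z,\xi_k)$ and $\max\{\delta,\rho_k\}\le1$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lm:contour}}\label{app:contour}

\emph{The contour.} Let $X$ be $\sigma_1$, enlarged by the disc $|\lambda|\le1/2$ if $\sigma_1$ has a point of modulus less than $1$. By (B2), the sets $\sigma_1$ and $\sigma_2$ do not both have such a point. With (B1) and $g\le1$, this shows that the Euclidean distance from $X$ to $\sigma_2$ is at least $g/2$.

Take a square grid of mesh $g/20$ that does not have the real axis as a grid line. Form the union of all its closed squares at distance at most $g/8$ from $X$, and let $\cC$ be the boundary of this union. Each point of $\cC$ has distance between $g/8$ and $g/5$ from $X$. Hence $\cC$ lies in $1/2\le|\lambda|\le11/5$, separates $\sigma_1$ from $\sigma_2$ as required, and has distance at least $g/8$ from every eigenvalue.

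All non-real eigenvalues are zeros of $p$. Thus $\cC$ lies within distance $g/5$ of a set consisting of the real axis, the circle $|\lambda|=1/2$ and at most $3d$ points. Counting grid edges, we see that the part of $\cC$ in any disc of radius $s\ge g/8$ has length at most $c(d+1)s$. This bounds the total length. Summation over dyadic annuli also gives
\begin{equation}\label{eq:carleson}
\int_\cC\frac{|d\lambda|}{|\lambda-\mu|^2}\le\frac{c(d+1)}g\qquad\text{for every eigenvalue }\mu .
\end{equation}

\emph{The estimates.} Fix $\lambda\in\cC\cap\Omega$ and put $z_0=\varphi(\lambda)$. By \eqref{eq:compare}, every eigenvalue $\mu$ satisfies
\begin{equation}\label{eq:sep}
\varrho(\lambda,\mu)\ge\frac12\cdot\frac{|\lambda-\mu|}{2|\lambda|+|\lambda-\mu|}\ge\frac{\min\{1,|\lambda-\mu|\}}{12}\ge\frac g{96}.
\end{equation}
Apply Lemma~\ref{lm:annulus} with $\delta=g/96$. By \eqref{eq:compare} and \eqref{eq:products}, there is a radius $a\le g/384$ such that $|b|\ge c^{-d}\beta$ on the circle $\rho(z,z_0)=a$. By \eqref{eq:sep}, $F^{-1}$ is analytic on and inside this circle.

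By \eqref{eq:compare}, the points $z$ of the circle are images of points of $\Omega$ with modulus between $1/4$ and $3$. They therefore stay at an absolute positive distance from $\pm1$, and $|1-tz|\ge1/c$ for all $t\in[-1,1]$. Write the poles of $G$ as $t_i=\varphi(\mu_i)$, where the $\mu_i$ are eigenvalues. On the circle, \eqref{eq:sep} gives $\rho(z,t_i)\ge\frac34\rho(z_0,t_i)$, and hence
\[
|z-t_i|=\rho(z,t_i)\,|1-t_iz|\ge c^{-1}\min\{1,|\lambda-\mu_i|\}.
\]
The maximum principle for $F^{-1}f=Gf/b$ and Lemma~\ref{lm:inverse}(iii) now yield
\[
\|F(\lambda)^{-1}f(\lambda)\|^2\le\frac{c^{d+1}}{\beta^2}\Bigl(1+\sum_i\frac{a_i}{|\lambda-\mu_i|^2}\Bigr),
\]
where the $a_i\ge0$ do not depend on $\lambda$ and have sum at most $1$. Taking $f$ constant proves the pointwise bound. Integrating and using \eqref{eq:carleson} proves the integral bound. The spectrum is symmetric about the real axis, so the same argument applies to the mirror image of $\cC$. \qed

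\end{document}
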